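# Sharp Distance of Greedy Pursuits from Oracle Recovery for Gaussian Sparse Signals under Fixed Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gu showed that, under general perturbations, the worst-case errors of compressive sampling matching pursuit (CoSaMP), subspace pursuit (SP) and iterative hard thresholding (IHT) have the same order as that of oracle least squares. This paper determines how far their comparison can be strengthened when the perturbations are arbitrary but fixed and the signal is random, with a uniform support of size $K$ and standard Gaussian nonzero entries. The available $M\times N$ matrix has a small restricted isometry constant $\delta$ of order $4K$. The relative perturbations $\varepsilon$ of the matrix and $\varepsilon_y$ of the measurements are small, and $K\ge C/\varepsilon$.

First, the minimax root-mean-square distance from the oracle estimate has order $\varepsilon_y+\varepsilon^{3/2}\ln^{3/4}(1/\varepsilon)$. IHT attains it, and CoSaMP and SP attain it up to an additive $O(\delta\varepsilon)$. Second, if $\varepsilon_y=0$ and $\delta\le\sqrt\varepsilon$, the optimal leading constant as $\varepsilon\to0$ is $(4/(3\sqrt\pi))^{1/2}$. Each of the three pursuits exceeds it by a factor of exactly two, which one pruning step removes. Third, oracle-order recovery cannot hold for each perturbation separately. If the $M$ singular values of the matrix are comparable, every decoder has $\Omega(\sqrt{M/K})$ times the oracle error under some admissible perturbation, and the limiting error of the pursuits never exceeds this order.

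**Keywords:** compressive sensing, general perturbations, greedy pursuits, oracle recovery, minimax lower bound, restricted isometry property.

## 1 Introduction

A sparse vector $s\in\mathbb R^N$ is to be estimated from
$$
\tilde y=(A+E)s+e, \tag{1}
$$
where $A\in\mathbb R^{M\times N}$ is known, while the system perturbation $E$ and the measurement noise $e$ are not. The usual benchmark is oracle recovery, that is, least squares on the true support.

### 1.1 Overview of Perturbation Analysis

CoSaMP [2], SP [3] and IHT [4] are stable against measurement noise under the restricted isometry property (RIP). Herman and Strohmer [5] analyzed basis pursuit with both perturbations, and Herman and Needell [6] treated CoSaMP. Chen and Gu [1] gave a common bound for the three pursuits, which for sparse signals is a relative error $O(\varepsilon_y+\varepsilon)$. They also found a signal and perturbations, with $E=\varepsilon A$, for which the oracle has an error of the same order.

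This compares two worst cases, in which the signal and the perturbations are chosen together. The imprecision of a physical device, however, is fixed before any signal arrives. It is therefore natural to ask how close a decoder can come to the oracle on the *same* device, for the random signals used in the simulations of [1].

### 1.2 This Work

This paper answers the question with matching upper and lower bounds. The signals are exactly $K$-sparse with Gaussian amplitudes, the constant $\delta$ and both perturbations are small, and $K\ge C/\varepsilon$. The answer is governed by
$$
\Gamma=\Big(\frac{4}{3\sqrt\pi}\Big)^{1/2}\varepsilon^{3/2}\ln^{3/4}(1/\varepsilon). \tag{2}
$$
The minimax distance from the oracle estimate has order $\varepsilon_y+\Gamma$. When $\varepsilon_y=0$ and $\delta\le\sqrt\varepsilon$, it is asymptotic to $\Gamma$, while the worst-case distance of each pursuit is asymptotic to $2\Gamma$. For matrices with comparable singular values, the best uniform bound on the ratio to the oracle error has order $\sqrt{M/K}$.

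The lower bounds come from crosstalk. Each of a set of input coordinates leaks weakly into another coordinate. The oracle discards the resulting false entries, but no other decoder can tell them from the small true entries.

Section 2 describes the pursuits. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and the comparison with the oracle. Section 5 discusses related works, and Section 6 concludes. Two deterministic lemmas are proved in the Appendix.

## 2 Preliminary

Norms are Euclidean or spectral unless marked otherwise. The columns of $A$ and $E$ are $a_j$ and $E_j$. The vector $v_T$ equals $v$ on $T$ and zero elsewhere, and $A_T^\dagger w$ is likewise extended by zero. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Restricted Isometry Property

Let $\delta$ be the least number such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $4K$-sparse $x$. The following facts are standard [2, Section 3].

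**Lemma 1.** *Let $\delta\le1/2$. If $|F|\le4K$, then*
$$
\|A_F\|\le\sqrt{1+\delta},\qquad \|A_F^\dagger\|\le\sqrt2,\qquad \|(A_F^{\rm T}A_F)^{-1}-I\|\le2\delta .
$$
*If $|F|\le2K$ and $x$ is $2K$-sparse, then $\|((A^{\rm T}A-I)x)_F\|\le\delta\|x\|$.*

### 2.2 Greedy Pursuits with Replacement

Let $x$ be the current iterate, $T_0$ its index set, and $u=A^{\rm T}(\tilde y-Ax)$. The next iterate $x^+$ and its index set $T$ are formed as follows. "Largest" refers to magnitude, and ties are broken by any fixed rule.

- **IHT.** $T$ indexes the $K$ largest entries of $x+u$, and $x^+=(x+u)_T$.
- **CoSaMP.** Add to $T_0$ the indices of the $2K$ largest entries of $u$, obtaining $J$. Put $b=A_J^\dagger\tilde y$. Then $T\subset J$ indexes the $K$ largest entries of $b$, and $x^+=b_T$.
- **SP.** Add to $T_0$ the indices of the $K$ largest entries of $u$ outside $T_0$, obtaining $J$. Form $b$ and $T$ as in CoSaMP, and put $x^+=A_T^\dagger\tilde y$.

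IHT and CoSaMP start from zero. SP starts from least squares on the indices of the $K$ largest entries of $A^{\rm T}\tilde y$. The $l$-th iterate is $s^{[l]}$. Put $\chi=0$ for IHT and $\chi=1$ for CoSaMP and SP.

For $s$ supported on a set $S$ of size $K$, define
$$
s^\circ=A_S^\dagger(A+E)s,\qquad r=(A+E)s-As^\circ,\qquad z=A^{\rm T}r,\qquad v=s^\circ+z. \tag{3}
$$
The vector $r$ is the component of $Es$ orthogonal to the range of $A_S$. Hence $z_S=0$, $\|r\|\le\|Es\|$ and $\|s^\circ-s\|\le\sqrt2\|Es\|$. All three pursuits approximately threshold this one vector $v$, in the following sense.

**Definition 1.** A pair $(x,T)$ with $|T|=K$ and $x=x_T$ is a *$\Delta$-thresholding* of $v$ if two conditions hold. First, $\|x-v_T\|\le\Delta$. Second, for every set $R$ of size $K$ there is a bijection $k:R\setminus T\to T\setminus R$ such that the numbers $\eta_i=(|v_i|-|v_{k(i)}|)_+$ satisfy $\sum_i\eta_i^2\le\Delta^2$.

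Such a pair is also a $\Delta'$-thresholding of any other vector $w$, with
$$
\Delta'=\Delta+2\max_{|F|\le2K}\|(v-w)_F\|. \tag{4}
$$

**Lemma 2.** *Let $\delta\le1/2$. For each pursuit, $(x^+,T)$ is a $\Delta$-thresholding of $v$ with*
$$
\Delta=C\big(\delta\|x-s^\circ\|+\|e\|+\chi\delta\|r\|\big).
$$

For $t\ge0$ and $0<\gamma\le1$, let $S_t=\{i\in S:|s_i^\circ|\le(1+2\gamma)t\}$ and
$$
U=\|s^\circ_{S_t}\|^2,\qquad V=t^2|S_t|,\qquad W=\max_{|F|\le K}\sum_{k\in F}z_k^2\,1\{|z_k|>t\}.
$$

**Lemma 3.** *Let $(x,T)$ be a $\Delta$-thresholding of $v$. Let $x^\flat$ be obtained from $x$ by deleting the entries of magnitude at most $(1+\gamma)t$. Then*
$$
\|x-s^\circ\|\le\sqrt{U+V}+C\big(\sqrt W+\Delta/\gamma\big),\qquad
\|x^\flat-s^\circ\|\le\sqrt U+C\big(\sqrt W+\Delta/\gamma\big).
$$

The proofs are given in Appendices A and B.

## 3 Recovery Performance of Greedy Pursuits with Replacement

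### 3.1 Notations and Assumptions

The support $S$ is a uniformly random $K$-subset of $\{1,\dots,N\}$, and the entries of $s$ on $S$ are independent $N(0,1)$ variables. Let $\|\cdot\|^{(K)}$ be the largest spectral norm of a $K$-column submatrix. A fixed pair $(E,e)$ is *admissible* if
$$
\|E\|^{(K)}\le\varepsilon\|A\|^{(K)},\qquad \|e\|\le\varepsilon_y\sqrt K .
$$
The first condition is that of [1], [5]. In the second, $\sqrt K$ is the root-mean-square size of $As$, up to a factor $1+O(\delta)$. Model (1) covers both sensing scenarios of [1], with $A$ the matrix available for recovery.

A *decoder* is any measurable, possibly randomized, function $\hat s$ of $\tilde y$. It may depend on $A,K,\varepsilon,\varepsilon_y$. The oracle estimate is $s^{\rm or}=A_S^\dagger\tilde y$. For fixed $(E,e)$, define
$$
{\rm err}(\hat s)=\Big(\tfrac1K\,\mathbb E\|\hat s-s\|^2\Big)^{1/2},\qquad
{\rm gap}(\hat s)=\Big(\tfrac1K\,\mathbb E\|\hat s-s^{\rm or}\|^2\Big)^{1/2}.
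$$
The triangle inequality gives
$$
|{\rm err}(\hat s)-{\rm err}(s^{\rm or})|\le{\rm gap}(\hat s). \tag{5}
$$

All theorems assume that, for suitable absolute constants $\delta_0,\varepsilon_0,C_0>0$,
$$
\delta\le\delta_0,\qquad N\ge4K,\qquad 0<\varepsilon\le\varepsilon_0,\qquad 0\le\varepsilon_y\le\varepsilon_0,\qquad K\ge C_0/\varepsilon. \tag{H}
$$
The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in the other parameters. Let $\phi$ be the standard normal density and $\tau=\sqrt{2\ln(1/\varepsilon)}$. Then (2) reads
$$
\Gamma^2=\tfrac23\phi(0)(\tau\varepsilon)^3 .
$$
The *pruned* iterate $s^{[l]\flat}$ is obtained from $s^{[l]}$ by deleting the entries of magnitude at most $(\tau+2\sqrt\tau)\varepsilon$.

### 3.2 Error Bounds of Greedy Pursuits with Replacement

**Theorem 1.** *Assume (H) and $l\ge2\log_2(1/\varepsilon)+1$. The following hold for each pursuit and every admissible $(E,e)$.*

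*(a)* ${\rm gap}(s^{[l]})\le C(\varepsilon_y+\Gamma+\chi\delta\varepsilon)$.

*(b) If $\varepsilon_y=0$ and $\delta\le\sqrt\varepsilon$, then*
$$
{\rm gap}(s^{[l]})\le(2+o(1))\Gamma,\qquad {\rm gap}(s^{[l]\flat})\le(1+o(1))\Gamma .
$$

### 3.3 Proof of Theorem 1

*Step 1: recursion.* Put $D_l=\|s^{[l]}-s^\circ\|$, so that $D_0\le C(\|s\|+\|Es\|+\|e\|)$. Lemmas 2 and 3 give, for an absolute constant $C_1$,
$$
D_l\le\sqrt{U+V}+C\sqrt W+\frac{C_1}{\gamma}\big(\delta D_{l-1}+\|e\|+\chi\delta\|r\|\big).
$$
If $\theta=C_1\delta/\gamma\le1/2$, iteration yields
$$
D_l\le\frac{\sqrt{U+V}+C\sqrt W+C_1\gamma^{-1}(\|e\|+\chi\delta\|r\|)}{1-\theta}+2^{-l}D_0 . \tag{6}
$$
Since $W\le(1+\delta)\|r\|^2$, the choice $t=0$, $\gamma=1$ gives
$$
D_l\le C(\|Es\|+\|e\|)+2^{-l}D_0 . \tag{7}
$$
These bounds are deterministic and hold for perturbations of any size.

*Step 2: small true entries.* Condition on $S$. On $S$ we have $s^\circ=(I+A_S^\dagger E_S)s$, with $\|A_S^\dagger E_S\|\le2\varepsilon$. Each $s_i^\circ$, $i\in S$, is therefore Gaussian with density at most $\phi(0)/(1-2\varepsilon)$. Thus
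$$
\mathbb EU\le KH,\qquad \mathbb EV\le3KH,\qquad H=\frac{2\phi(0)(1+2\gamma)^3t^3}{3(1-2\varepsilon)}. \tag{8}
$$

*Step 3: large false entries.* Put $\sigma=(1+\delta)\varepsilon$. Each $z_k$ is a centered Gaussian variable with standard deviation $\sigma_k\le\sigma$. A union bound over $k$ would introduce a dependence on $N$, and the following argument avoids it.

On the event $\mathcal B=\{\|s\|^2\le4K\}$, any $K$ entries of $z$ have norm at most $2\sigma\sqrt K$. Fewer than $K$ entries can then exceed $3\sigma$ in magnitude, so
$$
\sum_k\mathbb P(|z_k|>3\sigma,\ \mathcal B)\le K. \tag{9}
$$

Suppose $\sigma_k>0$ and write $z_k=\sigma_k\xi$. Then $\|s\|^2$ is $\xi^2$ plus an independent variable. On $\mathcal B$, the variable $\xi$ thus has subprobability density $\phi(y)q(y)$, with $q$ even and nonincreasing for $y\ge0$. For $y_1\ge y_0\ge0$, shifting the integration variable by $y_1-y_0$ gives
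$$
\int_{y_1}^\infty\phi q\le \exp\Big(-\frac{y_1^2-y_0^2}{2}\Big)\int_{y_0}^\infty\phi q .
$$
Take $y_0=3\sigma/\sigma_k$ and $y_1=y/\sigma_k$, and use (9). For all $y\ge3\sigma$,
$$
\sum_k\mathbb P(|z_k|>y,\ \mathcal B)\le CK\exp\big(-y^2/(2\sigma^2)\big).
$$
If $\tau\sigma\le t\le2\tau\varepsilon$, integration gives $\mathbb E[W1_{\mathcal B}]\le CK\tau^2\varepsilon^3$.

Outside $\mathcal B$, use $W\le\sigma^2\|s\|^2$ and the chi-square bound $\mathbb E[\|s\|^21_{\mathcal B^c}]\le CK\exp(-cK)\le CK\varepsilon$. Altogether,
$$
\mathbb EW\le CK\tau^2\varepsilon^3=O(K\Gamma^2/\tau). \tag{10}
$$

*Step 4: conclusion.* For (a), take $t=2\tau\varepsilon$ and $\gamma=1$. Insert (8) and (10) into (6), and use $\|r\|\le C\varepsilon\|s\|$, $2^{-l}\le\varepsilon^2$ and $\|s^{\rm or}-s^\circ\|\le\sqrt2\|e\|$.

For (b), take $t=(\tau+\sqrt\tau)\varepsilon$ and $\gamma=\sqrt\tau/(\tau+\sqrt\tau)$. Then
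$$
H=(1+o(1))\Gamma^2,\qquad\theta=o(1),\qquad\delta\varepsilon/\gamma=o(\Gamma).
$$
So (6) gives the bound $(2+o(1))\Gamma$. The pruning level equals $(1+\gamma)t$, and $D_{l-1}\le C\varepsilon\|s\|$ by (7). Lemma 2 and the second inequality of Lemma 3 now give the bound $(1+o(1))\Gamma$. ∎

### 3.4 Discussion

**Remark 1.** By (5), the error of a pursuit is at most the oracle error, with coefficient one, plus the bound of Theorem 1. The two perturbations enter the bound of [1] symmetrically, but they do not enter this one symmetrically. A fixed $e$ can create false entries of any size. A fixed $E$ creates false entries with Gaussian tails of scale $\varepsilon$, and these displace only a small fraction of the true entries.

**Remark 2.** The true entries below $t\approx\tau\varepsilon$ have mean square $t^2/3$. A pursuit keeps $K$ indices, so it may replace each of them by a false entry of square about $t^2$. The squared distance then grows by a factor of four. The next section shows that this does happen.

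## 4 Comparison with Oracle Recovery

### 4.1 Error Bound of Oracle Recovery

Let $\Lambda_+$ and $\Lambda_-$ be the largest and smallest eigenvalues of $AA^{\rm T}$. Since $s^{\rm or}-s=A_S^\dagger(Es+e)$ and the amplitudes are centered and independent,
$$
K\,{\rm err}(s^{\rm or})^2\asymp\mathbb E\sum_{i,j\in S}\langle a_i,E_j\rangle^2+\frac KN\|A^{\rm T}e\|^2, \tag{11}
$$
with absolute implied constants.

Call an admissible $E$ *calibrated* if $|\langle a_j,E_j\rangle|\le\varepsilon(\varepsilon+\delta)$ for all $j$. This excludes gain errors such as $E=\varepsilon A$. It includes every admissible $E$ that preserves the column norms, for which $\langle a_j,E_j\rangle=-\|E_j\|^2/2$.

A given index lies in $S$ with probability $K/N$, and a given pair with probability at most $(K/N)^2$. For calibrated $E$ and $e=0$, (11) therefore gives
$$
{\rm err}(s^{\rm or})\le C\varepsilon\big(\varepsilon+\delta+\sqrt{K\Lambda_+/N}\big). \tag{12}
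$$

### 4.2 Lower Bound Analysis

**Theorem 2.** *Assume (H), and take suprema over admissible perturbations.*

*(a) Every decoder satisfies $\sup{\rm gap}(\hat s)\ge c(\varepsilon_y+\Gamma)$.*

*(b) If $\varepsilon_y=0$, every decoder satisfies $\sup{\rm gap}(\hat s)\ge(1-o(1))\Gamma$.*

*(c) If $\varepsilon_y=0$, $\delta\le\sqrt\varepsilon$ and $l\ge2\log_2(1/\varepsilon)+1$, each pursuit satisfies $\sup{\rm gap}(s^{[l]})\ge(2-o(1))\Gamma$.*

*In (b) and (c), the supremum may be restricted to calibrated $E$.*

Combining Theorems 1 and 2 with (5) and (12) determines the recovery error itself.

**Corollary 1.** *Assume (H), $\varepsilon_y=0$, $\delta\le\sqrt\varepsilon$, $K\Lambda_+/N\le\varepsilon$ and $l\ge2\log_2(1/\varepsilon)+1$. The supremum of ${\rm err}$ over calibrated $E$ is as follows.*

| Estimate | Worst-case error |
|---|---|
| Oracle | $o(\Gamma)$ |
| Best decoder | $(1+o(1))\Gamma$ |
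| CoSaMP, SP or IHT, pruned | $(1+o(1))\Gamma$ |
| CoSaMP, SP or IHT | $(2+o(1))\Gamma$ |

The next theorem compares the two errors on the same device.

**Theorem 3.** *Assume (H).*

*(a) For every decoder there is a calibrated $E$ such that, with $e=0$,*
$$
{\rm err}(\hat s)^2\ge c\varepsilon^3+\frac{cN}{K\Lambda_+}\,{\rm err}(s^{\rm or})^2 .
$$

*(b) If $\Lambda_->0$, then for each pursuit and every fixed $(E,e)$,*
$$
\limsup_{l\to\infty}{\rm err}(s^{[l]})^2\le\frac{CN}{K\Lambda_-}\,{\rm err}(s^{\rm or})^2 .
$$

The trace of $AA^{\rm T}$ lies between $(1-\delta)N$ and $(1+\delta)N$. If $\Lambda_+/\Lambda_-$ is bounded, both eigenvalues have order $N/M$, and the optimal ratio to the oracle error has order $\sqrt{M/K}$.

For a matrix with independent $N(0,1/M)$ entries and $N\ge2M$, standard estimates [7, Chapter 9] give the matrix hypotheses with high probability. Theorem 3, with bounded $\Lambda_+/\Lambda_-$, needs $M\ge CK\ln(N/K)$. Corollary 1 needs $M\ge C\varepsilon^{-1}K\ln(N/K)$.

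### 4.3 Proofs of Theorems 2 and 3

The perturbation is drawn at random, independently of $s$. A lower bound for the average over this draw implies the same bound for some fixed perturbation.

**Lemma 4.** *Let $\tilde y=A(s+g)$ for a random vector $g$. Let $Q_1\subset S$ and $Q_2\subset S^c$ be random sets with $g_{Q_1}=0$. Put $Q=Q_1\cup Q_2$ and $n_i=|Q_i|$. Suppose that, given $Q$, $n_1$ and the entries of $s+g$ outside $Q$:*

- *$Q_1$ is a uniformly random $n_1$-subset of $Q$;*
- *the entries of $s+g$ on $Q$ are independent, uniform on $[-h,h]$, and independent of $Q_1$.*

*Then, with $0/0=0$, every decoder satisfies*
$$
\mathbb E\|(\hat s-s)_Q\|^2\ge\frac{h^2}3\,\mathbb E\frac{n_1n_2}{n_1+n_2}.
$$

*Proof.* Reveal $Q$, $n_1$ and $s+g$ to the decoder. For $i\in Q$, the entry $s_i=(s+g)_i1\{i\in Q_1\}$ has conditional variance $(s+g)_i^2\,n_1n_2/(n_1+n_2)^2$. Sum over $Q$ and take expectations. ∎

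**The crosstalk construction.** Let $\varepsilon\le\rho\le1/8$ and $L=\{1,\dots,\lceil\rho N\rceil\}$. Choose a uniformly random injection $\pi:L\to L^c$ and independent coefficients $\beta_j$ uniform on $[-\varepsilon,\varepsilon]$. Set $e=0$ and
$$
E_j=\beta_ja_{\pi(j)}\quad(j\in L),\qquad E_j=0\quad(j\notin L). \tag{13}
$$
This $E$ is admissible because $\pi$ is injective. It is calibrated because $|\langle a_j,a_k\rangle|\le\delta$ for $j\ne k$.

We have $\tilde y=A(s+g)$, where $g$ is supported on $G=\pi(S\cap L)$ and $g_{\pi(j)}=\beta_js_j$. Both $|S\cap L|$ and, given $S$, $|G\setminus S|$ are hypergeometric, with variance at most their mean. By Chebyshev's inequality, with probability $1-O(1/(\rho K))$,
$$
|S\setminus(L\cup G)|\ge(1-6\rho)K,\qquad |G\setminus S|\ge\rho K/4. \tag{14}
$$

Let $\alpha\ge1$ and $h=\alpha\varepsilon$. Mark indices in two ways.

- The normal law contains the uniform law on $[-h,h]$ as a mixture component of weight $q_1=2h\phi(h)$. Mark $i\in S\setminus L$ when $s_i$ is drawn from this component.
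- Mark $j\in S\cap L$ when $|s_j|\ge\alpha$ and $|\beta_js_j|\le h$. Given $s_j$ and the mark, $\beta_js_j$ is uniform on $[-h,h]$. For $\xi\sim N(0,1)$, this mark has probability
$$
q_2=\mathbb E\Big[\frac{\alpha}{|\xi|}1\{|\xi|\ge\alpha\}\Big]\ge\frac c\alpha\exp(-\alpha^2/2).
$$

Let $Q_1$ be the marked indices in $S\setminus(L\cup G)$. Let $Q_2$ consist of those $\pi(j)\notin S$ for which $j$ is marked. Given $S$, $\pi$, all marks and the entries of $s+g$ outside $Q$, the entries on $Q$ are independent and uniform on $[-h,h]$. The whole construction is invariant under permutations of $L^c$, so the position of $Q_1$ within $Q$ is conditionally uniform. Hence Lemma 4 applies.

Given $S$ and $\pi$, the counts $n_1,n_2$ are binomial. Under (14) their means are at least
$$
\mu_1=(1-6\rho)Kq_1,\qquad\mu_2=\rho Kq_2/4 .
$$
The function $n_1n_2/(n_1+n_2)$ is nondecreasing in each argument. Chebyshev's inequality therefore gives
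$$
\mathbb E\|(\hat s-s)_Q\|^2\ge(1-\omega)\,\frac{h^2}3\,\frac{\mu_1\mu_2}{\mu_1+\mu_2}, \tag{15}
$$
where $\omega\to0$ as $\min(\mu_1,\mu_2)\to\infty$.

Finally, $s^{\rm or}-s=A_S^\dagger Ag$ vanishes on $Q_2$, and the marks on $S\setminus L$ are independent of $g$ given $S$. Hence
$$
\mathbb E\|(s^{\rm or}-s)_Q\|^2\le q_1\,\mathbb E\|A_S^\dagger Ag\|^2\le3q_1\,\mathbb E\|g\|^2 . \tag{16}
$$

**Proof of Theorem 2(b).** Fix $\rho$ and take $\alpha=(1-\rho)\tau$. As $\varepsilon\to0$,
$$
\mu_1\ge cK\tau\varepsilon\to\infty,\qquad \frac{\mu_2}{\mu_1}\ge\frac{c\rho\,\varepsilon^{(1-\rho)^2-1}}{\tau^2}\to\infty .
$$
The right side of (15) is thus $(1-6\rho)(1-\rho)^3(1-o(1))K\Gamma^2$. The right side of (16) is $O(K\tau\varepsilon^3)=o(K\Gamma^2)$. Apply Minkowski's inequality on $Q$, and then let $\rho\to0$. ∎

**Proof of Theorem 2(a).** If $\varepsilon_y\le\Gamma$, use (b). Otherwise take $E=0$, $h=(\varepsilon_y/2)^{2/3}$ and $m=\lceil Kh\rceil$. Here $h$ is small and $Kh\ge c\tau$ is large.

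Let $g$ have a uniformly random support $G$ of size $m$, with independent entries uniform on $[-h,h]$. Put $e=Ag$. Then $\|e\|^2\le4Kh^3=K\varepsilon_y^2$, so $e$ is admissible.

Mark the entries of $s$ by the first rule above, with $L=\emptyset$. Let $Q_1$ be the marked indices of $S\setminus G$, and let $Q_2=G\setminus S$. With probability at least $1/2$, both sets have size at least $cKh$. Lemma 4 gives $\mathbb E\|(\hat s-s)_Q\|^2\ge cKh^3$, whereas (16) is at most $CKh^4$. Minkowski's inequality now gives an averaged gap of at least $ch^{3/2}\ge c\varepsilon_y$. ∎

**Proof of Theorem 2(c).** Fix $\rho$, and use (13) with every $\beta_j=\varepsilon$. Put $w=s+g$, so that $\tilde y=Aw$. By (3),
$$
v-w=(A^{\rm T}A-I)(w-s^\circ),
$$
where $w-s^\circ$ is $2K$-sparse with norm at most $C\varepsilon\|s\|$. By Lemmas 1 and 2, (4) and (7), the iterate $(s^{[l]},T)$ is a $\Delta$-thresholding of $w$ with $\Delta=C\varepsilon^{3/2}\|s\|$. Since $s^{\rm or}=v_S$, we also have $\|s^{\rm or}-w_S\|\le\Delta$.

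Put $t=(1-\rho)\tau\varepsilon$, $t_1=(1-\rho)t$ and $I=\{i\in S\setminus(L\cup G):|s_i|\le t_1\}$. With probability $1-o(1)$:

1. $\|s\|^2\le4K$.
2. $|I|\ge2(1-7\rho)\phi(0)Kt_1$ and $\|s_I\|^2\ge\frac23(1-7\rho)\phi(0)Kt_1^3$.
3. At least $K$ entries of $w$ have magnitude at least $t$.

The first two statements follow from (14) and Chebyshev's inequality, since $Kt_1\to\infty$. For the third, the expected number of $i\in S$ with $|w_i|<t$ is at most $Kt$. By (14), $G\setminus S$ carries at least $\rho K/4$ independent $N(0,\varepsilon^2)$ entries. Each reaches magnitude $t$ with probability at least $c\varepsilon^{(1-\rho)^2}/\tau$, and the ratio of this probability to $t$ tends to infinity.

Apply Definition 1 to a set $R$ of $K$ indices with $|w_i|\ge t$. It shows that at most
$$
n=\Delta^2/(\rho t)^2=o(Kt)
$$
indices $k\in T$ have $|w_k|\le t_1$. So $T$ misses all but $n$ indices of $I$. Since $|T\setminus S|=|S\setminus T|$, the set $T\setminus S$ contains at least $|I|-2n$ indices with $|w_k|>t_1$. Therefore
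$$
\|w_T-w_S\|^2\ge\|s_I\|^2-nt_1^2+(|I|-2n)t_1^2\ge(4-C\rho-o(1))K\Gamma^2 .
$$
Finally, $\|s^{[l]}-s^{\rm or}\|\ge\|w_T-w_S\|-2\Delta$ and $\Delta=o(\sqrt K\,\Gamma)$. Take second moments and let $\rho\to0$. ∎

**Proof of Theorem 3.** For (a), use (13) with $\rho=\varepsilon$ and $\alpha=1$. Both $\mu_1$ and $\mu_2$ are at least $cK\varepsilon\ge cC_0$. By (15), the average of ${\rm err}(\hat s)^2$ over $E$ is at least $c\varepsilon^3$.

Each $\pi(j)$ is uniform on $L^c$, so $\mathbb E_\pi\langle a_i,a_{\pi(j)}\rangle^2\le C\Lambda_+/N$. Also $\mathbb E|S\cap L|\le2\varepsilon K$. By (11), the average of ${\rm err}(s^{\rm or})^2$ is at most $C\varepsilon^3K\Lambda_+/N$. For a small enough $c$, the claimed inequality thus holds on average, and hence for some $E$.

For (b), inequality (7) gives
$$
\limsup_{l\to\infty} K\,{\rm err}(s^{[l]})^2\le C\Big(\frac KN\|E\|_{\rm F}^2+\|e\|^2\Big).
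$$
Every index and every pair lies in $S$ with probability at least $K^2/(2N^2)$. Hence (11) gives
$$
K\,{\rm err}(s^{\rm or})^2\ge c\,\frac{K\Lambda_-}N\Big(\frac KN\|E\|_{\rm F}^2+\|e\|^2\Big).
$$
Comparing the two inequalities proves (b). ∎

## 5 Related Works

The closest work is [1], which supplies the perturbation model, the three algorithms and the oracle benchmark. Its theorems cover arbitrary compressible signals, under explicit RIP thresholds. The present results concern a narrower class of signals and do not contradict them. They show that the worst-case comparison of [1] cannot be turned into a constant-factor comparison for each device. For calibrated devices in the regime of Corollary 1, they replace its error order $\varepsilon$ by the exact value $(2+o(1))\Gamma$.

Giryes and Elad [8] proved that, under white Gaussian noise, the three pursuits are within a factor $O(\sqrt{\ln N})$ of the oracle. Candès and Davenport [9] showed that a logarithmic loss is unavoidable in that model. For fixed perturbations, Theorem 3 gives the factor $\sqrt{M/K}$ instead. This factor increases as measurements are added.

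Rosenbaum and Tsybakov [10] studied sparse estimation under matrix uncertainty. Loh and Wainwright [11] obtained minimax bounds for randomly corrupted matrices, and Tang, Chen and Gu [12] derived Cramér–Rao type bounds for random perturbations. To the author's knowledge, neither the rate $\Gamma$, the factor two, nor the ratio in Theorem 3 appears in earlier work.

Several ingredients are borrowed. Perturbations that act by leakage between coefficients appear in the study of basis mismatch by Chi et al. [13]. Comparing missed indices with wrongly selected ones is standard in the analysis of hard thresholding [7]. Thresholds of the form $\sqrt{2\ln(1/\varepsilon)}$, with matching Bayesian lower bounds, go back to Donoho and Johnstone [14]. Small Gaussian amplitudes are a known obstacle to support recovery [15].

## 6 Conclusion

For Gaussian sparse signals and fixed perturbations satisfying (H), the minimax distance from oracle recovery has order $\varepsilon_y+\varepsilon^{3/2}\ln^{3/4}(1/\varepsilon)$. When $\varepsilon_y=0$ and $\delta\le\sqrt\varepsilon$, CoSaMP, SP and IHT miss the asymptotic optimum by a factor of two, and their pruned versions attain it. For matrices with comparable singular values, their limiting ratio to the oracle error has the best possible worst-case order, $\sqrt{M/K}$. It is not determined here whether the term $\delta\varepsilon$ in Theorem 1(a) is necessary for CoSaMP and SP.

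## Appendix A: Proof of Lemma 2

Put $D=\|x-s^\circ\|$. Since $\tilde y=As^\circ+r+e$,
$$
x+u=v+f,\qquad f=(A^{\rm T}A-I)(s^\circ-x)+A^{\rm T}e .
$$
By Lemma 1, after splitting $F$ into two parts if necessary,
$$
\|f_F\|\le C(\delta D+\|e\|)\qquad\text{for }|F|\le4K. \tag{17}
$$

For IHT, $x^+-v_T=f_T$. Any bijection $k$ satisfies $\eta_i\le|f_i|+|f_{k(i)}|$, so (17) proves the claim.

For CoSaMP and SP, $x$ is supported in $J$, and so $b-x=(A_J^{\rm T}A_J)^{-1}u_J$. Moreover, $u=s^\circ-x+z+f$ gives $\|u_J\|\le C(D+\|r\|+\|e\|)$. Thus $f'=b-v_J$ satisfies
$$
\|f'\|\le\|f_J\|+2\delta\|u_J\|\le C(\delta D+\delta\|r\|+\|e\|). \tag{18}
$$

In both algorithms, $J$ contains a set $\Omega$ indexing the $K$ largest entries of $u$ outside $T_0$. Outside $T_0$ we have $u=v+f$. Let $|R|=K$. Since $|\Omega\setminus R|\ge|R\setminus J|$, one can assign distinct indices $m(i)\in\Omega\setminus R$ to the indices $i\in R\setminus J$. They satisfy
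$$
|v_i|\le|v_{m(i)}|+|f_i|+|f_{m(i)}| .
$$
Set $k(i)=m(i)$ whenever $m(i)\in T$, and extend $k$ arbitrarily to a bijection $R\setminus T\to T\setminus R$.

Every entry of $b$ on $J\setminus T$ is at most every entry on $T$ in magnitude. Consequently,
$$
\eta_i\le
\begin{cases}
|f_i|+|f_{m(i)}|+|f'_{m(i)}|+|f'_{k(i)}|,& i\in R\setminus J,\\
|f'_i|+|f'_{k(i)}|,& i\in(R\cap J)\setminus T .
\end{cases}
$$
The maps $m$ and $k$ are injective, so (17) and (18) bound $\|\eta\|$ as required.

For CoSaMP, $x^+-v_T=f'_T$, which finishes the proof. For SP,
$$
x^+-v_T=A_T^\dagger As^\circ_{S\setminus T}+\big((A_T^{\rm T}A_T)^{-1}-I\big)z_T+A_T^\dagger e .
$$
Its norm is at most $C(\delta\|s^\circ_{S\setminus T}\|+\delta\|r\|+\|e\|)$. The bijection for $R=S$ gives
$$
\|s^\circ_{S\setminus T}\|\le\|z_{T\setminus S}\|+\|\eta\|\le C\|r\|+\|\eta\|,
$$
and the claim follows. ∎

## Appendix B: Proof of Lemma 3

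Take the bijection for $R=S$. Since $v=s^\circ$ on $S$ and $v=z$ outside $S$,
$$
\|v_T-s^\circ\|^2=\sum_{i\in S\setminus T}\big((s_i^\circ)^2+z_{k(i)}^2\big),\qquad |s_i^\circ|\le|z_{k(i)}|+\eta_i .
$$
If $|z_{k(i)}|\le t$ and $\eta_i\le\gamma t$, then $i\in S_t$. These terms sum to at most $U+V$. For every other $i$,
$$
|z_{k(i)}|\le|z_{k(i)}|\,1\{|z_{k(i)}|>t\}+\eta_i/\gamma ,
$$
so the remaining terms sum to at most $C(W+\Delta^2/\gamma^2)$. Together with $\|x-v_T\|\le\Delta$, this proves the first inequality.

For the second, let $T'$ be the support of $x^\flat$ and put $d=x-v_T$. Then $\|x^\flat-v_{T'}\|\le\Delta$ and
$$
\|v_{T'}-s^\circ\|^2=\sum_{i\in S\setminus T'}(s_i^\circ)^2+\sum_{k\in T'\setminus S}z_k^2 .
$$
The indices in $S_t$ contribute at most $U$. The others are of three kinds.

- The indices $i\in S\setminus(T\cup S_t)$ contribute at most $C(W+\Delta^2/\gamma^2)$, as above.
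- If $i\in(S\cap T)\setminus(T'\cup S_t)$, then $(1+2\gamma)t<|s_i^\circ|\le(1+\gamma)t+|d_i|$. Hence $|d_i|>\gamma t$ and $|s_i^\circ|\le3|d_i|/\gamma$.
- If $k\in T'\setminus S$, then $|z_k+d_k|>(1+\gamma)t$. Hence either $|z_k|>t$ or $|z_k|\le|d_k|/\gamma$.

Summing and using $\|d\|\le\Delta$ gives $\|v_{T'}-s^\circ\|^2\le U+C(W+\Delta^2/\gamma^2)$. ∎
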